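# The Limits of Sampling for Hypercube Segmentation

Claude

*Autonomous unpublished manuscript*

Kleinberg, Papadimitriou and Raghavan proposed a very simple algorithm for HYPERCUBE SEGMENTATION with $k$ segments: draw $\ell$ customers at random, and use them as the policies. They asked for a tighter analysis. For every fixed $\lambda>0$ we determine the worst-case expected ratio of this algorithm when $\ell=\lceil\lambda k\rceil$ and $k\to\infty$. We then prove that, in the same limit, *no algorithm that inspects $\ell$ customers does better*, even with adaptivity and unlimited computation. The ratio is about $0.748$ at $\lambda=1$, and it tends to $2\sqrt2-2\approx0.828$ as $\lambda$ grows.

This constant remains a barrier for superlinear samples. For fixed $\epsilon>0$ and large $k$, exceeding it by $\epsilon$ with $k$ policies requires $k\log k/(\log\log k)^{O_\epsilon(1)}$ inspections, whereas $O_\epsilon(k\log k)$ inspections suffice for ratio $1-\epsilon$. The lower bounds are unconditional and hold in dimension $O(\log k)$.

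Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]; H.2.8 [**Database Management**]: Data Mining

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Clustering, sampling, lower bounds, Reed–Solomon codes

## 1. INTRODUCTION

A firm sells a product with $d$ yes-or-no features, and each customer has a preference about every feature. To design a single version, the firm can survey a few customers and follow the majority on each feature. It could also survey just one customer and build what that customer wants. Kleinberg, Papadimitriou and Raghavan [2004] showed that this second method already earns, in expectation, a fraction $2\sqrt2-2$ of the optimum. They applied the observation to the problem of designing several versions.

HYPERCUBE SEGMENTATION. The input is an integer $k$ and a list of $n$ vertices of the $d$-cube, called *customers* (repetitions are allowed). Choose $k$ vertices, called *policies*, to maximize the total number of coordinates in which the customers agree with their nearest policies.

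Their simplest algorithm, which we call COPY, draws $\ell$ customers independently and uniformly and outputs them as $\ell$ policies. It is compared with the best $k$ policies. They stated a ratio of $0.63$ for $\ell=k$, and left a tighter analysis open.

COPY looks wasteful. With $\ell=1000k$, an average segment has a thousand representatives in the sample, and a majority vote among them would be almost optimal. One expects that clustering the sample and then voting should do much better than copying. We show that in the worst case it does not, and neither does any other use of the sample.

### The Model

Write the cube as $\{-1,1\}^d$, and normalize $\langle x,y\rangle=\frac1d\sum_i x_iy_i$ and $\|x\|_1=\frac1d\sum_i|x_i|$. Under a nonempty set $X$ of policies, the *benefit* of a customer $v$ is
$$1+\max_{x\in X}\langle x,v\rangle\in[0,2].$$
This is $2/d$ times the number of agreements. Let $\mathrm{val}(X)$ be the average benefit, and let $\mathrm{OPT}_k\in[1,2]$ be its maximum over $|X|\le k$. For a single segment with mean $\mu$, the best policy is the sign vector of $\mu$, and it gives average benefit $1+\|\mu\|_1$.

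An *$(\ell,M)$-algorithm* is told $n$, $d$ and $k$, inspects at most $\ell$ customers, and outputs at most $M$ policies. It may be randomized and adaptive, and its running time is unrestricted. It *achieves ratio $\beta$* if its expected value is at least $\beta\cdot\mathrm{OPT}_k$ on every instance. Thus COPY is an $(\ell,\ell)$-algorithm. We write $\log$ for the logarithm to base 2.

### Earlier Work

For fixed $k$, Alon and Sudakov [1999] gave an approximation scheme based on majority votes of small samples, and Feige [2014] proved NP-hardness for $k=2$. Our concern is large $k$, and the resource we limit is information.

Clustering from a sample has a large literature; see, for example, [Mishra et al. 2001; Ben-David 2007; Huang et al. 2023]. The closest results concern the additive error of $k$-means in the Euclidean unit ball. Bartlett, Linder and Lugosi [1998] proved a lower bound of order $\sqrt{k/\ell}$ in high dimension. Improving on Appert and Catoni [2021] and others, Cohen-Addad, Lattanzi and Schwiegelshohn [2025] obtained the upper bound $O(\sqrt{k\log k/\ell})$. A recent preprint [Optimal Rates 2026] shows that this logarithm is necessary in high dimension, for samples that are large enough in terms of $k$ and $d$.

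The scale $k\log k$ is therefore already known to matter in clustering. Those results determine the error up to constant factors. Here we determine the optimal approximation ratio itself, in a range of sample sizes where the error does not tend to zero.

### Overview of the Results

Put $R_\infty=2\sqrt2-2$, and for $\lambda>0$ define
$$R(\lambda)=\min_{0\le t\le\lambda,\ \ 0\le\rho\le1}\ \frac{t\,(2-e^{-t})+(\lambda-t)(1+\rho^2)}{2t+(\lambda-t)(1+\rho)}.\tag{1}$$
Some rounded values of this continuous function are as follows.

| $\lambda$ | 1 | 2 | 4 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| $R(\lambda)$ | 0.748 | 0.785 | 0.806 | 0.819 | 0.828 |

In Section 2 we prove that COPY achieves ratio $R(\ell/k)-3/\sqrt\ell$. We also record two guarantees with only $k$ policies: $O_\epsilon(k)$ inspections give ratio $R_\infty-\epsilon$, and $O_\epsilon(k\log k)$ give ratio $1-\epsilon$.

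Section 3 contains the main construction, a universe of customer types in which each type belongs to a great many small potential segments. A random population of nearly $k\log k$ types can be served well by $k$ policies, although no $k$ policies serve the whole universe well. In such a population the inspected customers say almost nothing about the others.

In Section 4 we derive two lower bounds for large $k$. The first is that $k$ policies, or even $\ell$ policies, cannot achieve $R_\infty+\epsilon$ when $\ell\le k\log k/(\log\log k)^{C}$, where $C$ depends on $\epsilon$ (Theorem 4.3). The second is that for fixed $\lambda$ and $\ell=\lceil\lambda k\rceil$, no algorithm achieves $R(\lambda)+\epsilon$, even with $k\,2^{\sqrt{\log k}}$ policies (Theorem 4.4).

## 2. WHAT SAMPLING ACHIEVES

Fix an optimal partition into $k$ segments, some possibly empty. Let segment $j$ contain a fraction $\pi_j$ of the customers and have mean $\mu_j$ (zero if it is empty). Put $\rho_j=\|\mu_j\|_1$, so that $\mathrm{OPT}_k=\sum_j\pi_j(1+\rho_j)$. For independent uniform members $v,v'$ of segment $j$,
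$$E\langle v,v'\rangle=\langle\mu_j,\mu_j\rangle\ge\rho_j^2.\tag{2}$$
We also have the identity
$$1+\rho^2-R_\infty(1+\rho)=\big(\rho-(\sqrt2-1)\big)^2.\tag{3}$$
Together, (2) and (3) are Lemma 3.1 of [Kleinberg et al. 2004] in our notation.

### 2.1 Copying the Sample

We first show that COPY rarely leaves a customer with benefit much below 1, even if it misses that customer's segment.

LEMMA 2.1. *Let $v,v_1,\dots,v_\ell$ be independent uniform customers, and let $Y=\max_i\langle v,v_i\rangle$. Then $E\max(-Y,0)\le3/\sqrt\ell$.*

PROOF. Let $\theta=1/\sqrt\ell$. Call one of the $\ell+1$ draws *isolated* if its inner product with every other draw is at most $-\theta$. If there are $j$ isolated draws, their sum has squared length at most $j-j(j-1)\theta$, so $j\le1+1/\theta$. By symmetry, $\Pr[Y\le-\theta]\le(1+1/\theta)/(\ell+1)\le2\theta$. Since $Y\ge-1$, the expectation is at most $\theta+2\theta$. ■

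THEOREM 2.2. *For all $k,\ell\ge1$,* COPY *achieves ratio $R(\ell/k)-3/\sqrt\ell$.*

PROOF. Write $\lambda=\ell/k$, $R=R(\lambda)$, $t_j=\ell\pi_j$ and $h(t)=1-e^{-t}$. By (1) and (3), $1/2\le R\le R_\infty$.

The sample hits segment $j$ with probability at least $h(t_j)$. When it does, the first draw from that segment is uniform in it. Use (2) for the segments that are hit, and Lemma 2.1 for the others. This gives
$$E\,\mathrm{val}\ \ge\ \frac1\ell\sum_jt_j\big(1+h(t_j)\rho_j^2\big)-\frac3{\sqrt\ell}.$$
Since $\mathrm{OPT}_k\ge1$, it suffices to prove that
$$\Delta:=\sum_jt_j\big[R(1+\rho_j)-1-h(t_j)\rho_j^2\big]\le0.$$

Define
$$\varphi(t)=t\Big[\max_{0\le\rho\le1}\big(R\rho-h(t)\rho^2\big)-R^2/4\Big].$$
As $\sum_jt_j=\lambda k$, we have $\Delta\le\lambda k(R-1+R^2/4)+\sum_j\varphi(t_j)$.

Let $t_0<\ln2$ satisfy $h(t_0)=R/2$. For $t\le t_0$ the maximum in $\varphi$ is attained at $\rho=1$, and
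$$\varphi(t)=t\,(R-1+e^{-t}-R^2/4)$$
is concave. For $t\ge t_0$ it is attained at $\rho=R/(2h(t))$, and $\varphi(t)=(R^2/4)\,t/(e^t-1)$ is decreasing.

Let $\bar t\le\min(\lambda,t_0)$ be the average of the $k$ numbers $\min(t_j,t_0)$. Monotonicity and Jensen's inequality give $\sum_j\varphi(t_j)\le k\varphi(\bar t)$. Hence
$$\Delta/k\le(\lambda-\bar t)(R-1+R^2/4)+\bar t\,(2R-2+e^{-\bar t}).$$
The right side is $R$ times the denominator in (1), minus the numerator, evaluated at $(t,\rho)=(\bar t,R/2)$. It is nonpositive by the definition of $R$. ■

By (3), the numerator in (1) minus $R_\infty$ times the denominator equals
$$t\,(2-2R_\infty-e^{-t})+(\lambda-t)\big(\rho-(\sqrt2-1)\big)^2.$$
The first term is always at least $-1/e$, and it is negative at $t=1$. The denominator lies in $[\lambda,2\lambda]$. Therefore
$$R(\lambda)=R_\infty-\Theta(1/\lambda)\qquad(\lambda\ge1).\tag{4}$$

### 2.2 Using Only $k$ Policies

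The next bounds are included for comparison with Section 4. They combine (2), and the voting idea of Alon and Sudakov [1999], with a standard validation step (compare [Ben-David 2007]).

THEOREM 2.3. *Let $0<\epsilon\le1/2$. An $(\ell,k)$-algorithm can achieve*

(1) *ratio $R_\infty-\epsilon$, with $\ell=O(k\epsilon^{-2}\log(1/\epsilon))$;*

(2) *ratio $1-\epsilon$, with $\ell=O(k\epsilon^{-4}\log(k/\epsilon))$.*

PROOF. It suffices to obtain error $O(\epsilon)$. We use a first sample, of size $\ell_1$, to list $J$ candidate solutions. We then output the candidate that does best on a fresh sample of size $O(\epsilon^{-2}\log 2J)$. By Hoeffding's inequality, this loses $O(\epsilon)$ in expectation against the best candidate.

For the first part, take $\ell_1=\lceil k/\epsilon\rceil$ and list all choices of $k$ draws. Then $\log J=O(k\log(1/\epsilon))$. Some candidate contains the first draw from every segment that is hit. The expected fraction of customers in the missed segments is at most $\sum_j\pi_je^{-\ell_1\pi_j}\le k/\ell_1\le\epsilon$. Now apply (2) and (3).

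For the second part, take $r=\lceil\epsilon^{-2}\rceil$ and $\ell_1=\lceil2rk/\epsilon\rceil$. List all $k$-tuples of majority votes of $r$ draws, so that $J\le\ell_1^{rk}$. Segments with $\pi_j<\epsilon/k$ contain at most an $\epsilon$ fraction of the customers. By Chebyshev's inequality, each other segment receives at least $r$ draws with probability at least $1-2/r$. Given that it does, the mean $\hat\mu_j$ of its first $r$ draws satisfies $E\|\hat\mu_j-\mu_j\|_1\le\epsilon$. Finally, $\langle\mathrm{sign}\,\hat\mu_j,\mu_j\rangle\ge\rho_j-2\|\hat\mu_j-\mu_j\|_1$. ■

## 3. A UNIVERSE OF OVERLAPPING SEGMENTS

Inequality (2) says that a segment served with correlation $\rho$ by its best policy is served with correlation at least $\rho^2$ by a random member. We now build a universe with many small sets that can be served with correlation $\rho$, and no large set that can be served with correlation noticeably above $\rho^2$.

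THEOREM 3.1. *Fix $\rho,\epsilon\in(0,1)$. There is a constant $C_0\ge1$ such that the following holds for all sufficiently large $N$, all integers $2\le L\le\log N$, and all $d\ge C_0\log N$. Put $\Lambda=(\log\log N)^{C_0}$. There is a set $U$ of* types, *each assigned a vertex of the $d$-cube, and a family of $L$-element subsets of $U$, called* stars, *with these properties.*

(a) *$N\le|U|\le2^\Lambda N$.*

(b) *Every type lies in the same number $Q\ge N^{1/\Lambda}$ of stars. Two distinct types lie in at most one common star.*

(c) *Every star has a policy whose inner product with each of its members is at least $\rho-\epsilon$.*

(d) *Every policy has inner product greater than $\rho^2+\epsilon$ with at most $2^\Lambda$ types.*

The proof occupies the rest of this section.

### 3.1 Types and Stars

Let $\delta=\epsilon/5$, and fix an integer $m\ge2$ with $\rho^{2-1/m}\le\rho^2+\delta$. Let $\tau$ be the least multiple of $m$ that is at least $\log\log N$. Let $q$ be the power of two with $(2\tau)^m\le q<2(2\tau)^m$, and put
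$$w=q-\tau,\qquad A=q-2\tau+\tau/m.$$
Let $s$ be the least integer with $(w/q)^s\le\rho$, and write $\sigma=(w/q)^s$.

As $N$ grows, $\tau\to\infty$ and $\tau/q\to0$. So for large $N$ we have $s\le q$, and
$$\rho-\delta\le\sigma\le\rho,\qquad (A/q)^s\le\sigma^{2-1/m}\le\rho^2+\delta.\tag{5}$$
Here we used Bernoulli's inequality, $1-(2-1/m)\tau/q\le(1-\tau/q)^{2-1/m}$. We will take $C_0\ge3m+1$, which ensures $q^3\le\Lambda$ for large $N$.

The next lemma is the familiar pigeonhole construction of many Reed–Solomon codewords in a small ball; see [Justesen and Høholdt 2001; Dumer et al. 2003].

LEMMA 3.2. *There are distinct monic polynomials $P_1,\dots,P_L\in\mathbf F_q[X]$ of degree $w$, each with $w$ distinct roots in $\mathbf F_q$, whose pairwise differences have degree less than $A$.*

PROOF. There are $\binom q\tau\ge(q/\tau)^\tau$ monic polynomials of degree $w$ with $w$ distinct roots in $\mathbf F_q$. Classify them by the coefficients of $X^A,\dots,X^{w-1}$. There are at most $q^{\tau-\tau/m}$ classes. So some class has at least $(q^{1/m}/\tau)^\tau\ge2^\tau\ge L$ members. ■

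Let $Z_i\subseteq\mathbf F_q$ be the set of roots of $P_i$. Let $Q$ be the least power of $q$ with $Q^A\ge N$. Let $\mathcal C$ be the space of polynomials of degree less than $A$ over the extension field $\mathbf F_Q$. The set of types is
$$U=\{1,\dots,L\}\times\mathcal C.$$
Then $N\le|U|\le Lq^AN\le2^{q^3}N$, which is (a). Also $Q\ge N^{1/q}\ge N^{1/\Lambda}$.

A *center* is a polynomial $z\in\mathbf F_QP_1+\mathcal C$. If $\gamma$ is its coefficient of $X^w$, its star is
$$S_z=\{(i,\ z-\gamma P_i):1\le i\le L\}.$$
By Lemma 3.2, these pairs are types.

The stars containing $(i,c)$ are those with centers $c+\gamma P_i$, one for each $\gamma\in\mathbf F_Q$. If distinct types $(i,c)$ and $(j,c')$ lie in $S_z$, then $i\ne j$ and $c-c'=\gamma(P_j-P_i)$. This determines $\gamma$, and hence $z$. We have proved (b).

### 3.2 One Random Coordinate

We now assign a random sign to every type and every center. Choose, uniformly and independently,

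- a tuple $y=(y_1,\dots,y_s)\in\mathbf F_q^s$;
- a function $H:\mathbf F_Q^s\to\{-1,1\}$;
- a private sign $\xi_u$ for each type $u$.

For a polynomial $c$, write $c(y)=(c(y_1),\dots,c(y_s))$. Call the type $u=(i,c)$ *active* if $y\in Z_i^s$. Set
$$b(z)=H(z(y)),\qquad b(u)=\begin{cases}H(c(y))&\text{if $u$ is active,}\\ \xi_u&\text{otherwise.}\end{cases}$$

If $u=(i,c)\in S_z$, then $z$ and $c$ agree on $Z_i$. So $b(u)=b(z)$ when $u$ is active, and otherwise $b(u)$ is an independent fair sign. Thus
$$E[b(u)b(z)]=\sigma\qquad(u\in S_z).\tag{6}$$

Large sets of types are much less correlated.

LEMMA 3.3. *If $T\subseteq U$ and $|T|>2^{q^3}$, then $E\Big|\frac1{|T|}\sum_{u\in T}b(u)\Big|\le\rho^2+3\delta$.*

PROOF. Fix $y$. For $a\in\mathbf F_Q^s$, let $p_a$ be the fraction of the types $(i,c)\in T$ that are active and have $c(y)=a$. The average in question is
$$\sum_ap_aH(a)+\frac1{|T|}\sum_{u\in T\text{ inactive}}\xi_u.$$
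Call $a$ *heavy for $y$* if $p_a>\delta^2$. After the heavy terms are removed, what remains is a combination of independent fair signs. Its coefficients lie in $[0,\delta^2]$ and sum to at most 1. So its variance is at most $\delta^2$, and its expected absolute value is at most $\delta$. Averaging over $y$, we obtain
$$E\Big|\frac1{|T|}\sum_{u\in T}b(u)\Big|\le\delta+\Pr_{(i,c)\in T,\ y}\big[c(y)\text{ is heavy for }y\big].\tag{7}$$

Let $B\subseteq\mathbf F_Q$ consist of all entries of all tuples that are heavy for some $y$. Each $y$ has at most $\delta^{-2}$ heavy tuples, so $|B|\le sq^s\delta^{-2}$. Crucially, this bound does not depend on $Q$.

Call $(i,c)$ *exceptional* if $c(\alpha)\in B$ for at least $A$ points $\alpha\in\mathbf F_q$. A polynomial in $\mathcal C$ is determined by its values at $A$ points. Hence the number of exceptional types is at most
$$L\,2^q\,(sq^s\delta^{-2})^A=2^{O(q^2\log q)},$$
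which is at most $\delta|T|$ for large $N$.

If $(i,c)$ is not exceptional, then $c(y)$ can be heavy only when $y_1,\dots,y_s$ all fall in a fixed set of fewer than $A$ points. By (5), this has probability at most $\rho^2+\delta$. So the probability in (7) is at most $\rho^2+2\delta$. ■

### 3.3 Logarithmically Many Coordinates

Repeat the experiment of Section 3.2 independently $d$ times. Each type and each center becomes a vertex of the $d$-cube, which we denote by the same letter. There are too many sets $T$ for a union bound, so we use Maurey's device of replacing a set by a short random tuple.

Let $r=\lceil\delta^{-2}\rceil$. We require that

- $\langle z,u\rangle\ge\sigma-\delta$ whenever $u\in S_z$;
- $\big\|\frac1r\sum_ju_j\big\|_1\le E\big|\frac1r\sum_jb(u_j)\big|+\delta$ for all $(u_1,\dots,u_r)\in U^r$.

These are at most $|U|^2+|U|^r$ conditions. By (6) and Hoeffding's inequality, each fails with probability at most $e^{-\delta^2d/2}$. Since $|U|\le N^2$ for large $N$, some outcome satisfies them all, provided $C_0$ is large enough in terms of $\delta$. Fix such an outcome. Property (c) follows from (5).

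Now let $T$ be any set of more than $2^{q^3}$ types, with mean $\mu_T$. Draw $u_1,\dots,u_r$ independently and uniformly from $T$. Then
$$\|\mu_T\|_1\le E_u\Big\|\frac1r\sum_ju_j\Big\|_1\le\delta+E_bE_u\Big|\frac1r\sum_jb(u_j)\Big|\le2\delta+E_b\Big|\frac1{|T|}\sum_{u\in T}b(u)\Big|\le\rho^2+\epsilon.$$
The first step is convexity, and the second is our requirement on tuples. The third holds because, for fixed $b$, an average of $r$ draws has standard deviation at most $\delta$. The last is Lemma 3.3.

Finally, given a policy $x$, let $T$ be the set of types $u$ with $\langle x,u\rangle>\rho^2+\epsilon$. If $T$ is nonempty, then $\|\mu_T\|_1\ge\langle x,\mu_T\rangle>\rho^2+\epsilon$. Hence $|T|\le2^{q^3}\le2^\Lambda$. This proves (d), and with it Theorem 3.1. ■

## 4. THE LOWER BOUNDS

### 4.1 Random Populations

Our hard instance is a uniformly random set of types, with no planted solution. A good solution exists because, among the many stars through a customer, some happen to lie entirely within the population. Set systems with a similar abundance of small sets underlie the superlinear bounds for $k$-fold unions [Eisenstat and Angluin 2007] and for $\epsilon$-nets [Pach and Tardos 2013]. Codes were used to turn covering problems into geometric clustering problems by Cohen-Addad, Karthik and Lee [2022].

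LEMMA 4.1. *Consider a system of $L$-element stars in which every type lies in $Q$ stars and two distinct types share at most one star. Let $p=2n/|U|\le1$, and suppose that*
$$n\ge2/\epsilon,\qquad L\ge2n/(\epsilon^2k),\qquad Qp^{L-1}\ge1/\epsilon.$$
*Let $S$ be a uniformly random $n$-subset of $U$. Then the best choice of at most $k$ stars covers, in expectation, at least a $1-3\epsilon$ fraction of $S$.*

PROOF. Form $W\subseteq U$ by including each type independently with probability $p$. If $|W|\ge n$, let $S$ be a uniform $n$-subset of $W$. Otherwise let it be a uniform $n$-subset of $U$. By symmetry, $S$ has the required distribution. By Chebyshev's inequality, $\Pr[|W|<n]\le2/n\le\epsilon$.

Mark each star independently with probability $\theta=1/(\epsilon Qp^{L-1})\le1$, and *select* the marked stars that are contained in $W$. There are $Q|U|/L$ stars, so the expected number selected is
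$$\frac{Q|U|}L\,p^L\theta=\frac{2n}{\epsilon L}\le\epsilon k.$$
Thus more than $k$ are selected with probability at most $\epsilon$.

The $Q$ stars through a type $u$ are disjoint apart from $u$. Given $u\in W$, they are therefore selected independently, each with probability $p^{L-1}\theta=1/(\epsilon Q)$. So the expected number of members of $W$ in no selected star is at most $2ne^{-1/\epsilon}\le\epsilon n$. Adding the three losses proves the lemma. ■

LEMMA 4.2. *Fix $\rho\in(0,1)$ and $\epsilon\in(0,1/10)$. There is a constant $C_1$ such that the following holds for all sufficiently large $k$, all $d\ge C_1\log k$, and all integers $n,M\ge k$ with*
$$\frac nk\,\log\frac{2M}k\le\frac{\log k}{(\log\log k)^{C_1}}.\tag{8}$$
*There is a random list $u_1,\dots,u_n$ of types in the $d$-cube such that:*

(i) *$E\,\mathrm{OPT}_k\ge1+\rho-7\epsilon$.*

(ii) *Condition on the types at any set $I$ of positions. Then for each $i\notin I$ and each set of at most $M$ policies, the expected benefit of $u_i$ is at most $1+\rho^2+2\epsilon$.*

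PROOF. Take $C_0$ from Theorem 3.1, and let $C_1=3C_0+3$. By (8), $M\le k^2$ and $n\le k\log k$. Put
$$\Gamma=(\log\log k)^{C_0+1},\qquad N=\lceil2^\Gamma M\rceil,\qquad L=\lceil2n/(\epsilon^2k)\rceil.$$
For large $k$ we have $k\le N\le k^3$ and $2\le L\le\log N$. So Theorem 3.1 applies, and $\Lambda=o(\Gamma)$. By (a),
$$n\le|U|/2,\qquad 2^\Lambda M\le\epsilon|U|/2.\tag{9}$$
Let $u_1,\dots,u_n$ be a uniformly random list of distinct types.

To prove (ii), note that $u_i$ is conditionally uniform on at least $|U|/2$ types. By (d), at most $2^\Lambda M$ types have benefit greater than $1+\rho^2+\epsilon$. By (9), $u_i$ is one of these with probability at most $\epsilon$.

To prove (i), let $p=2n/|U|$. By (a),
$$\log(1/p)\le\log(M/k)+\Gamma+\Lambda\le2\Gamma\log(2M/k).$$
Using (8), and then (b), we get
$$L\log(1/p)=O\!\left(\frac{\log k}{(\log\log k)^{2C_0+2}}\right),\qquad\log Q\ge\frac{\log k}{(\log\log k)^{C_0+1}}.$$
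Hence $Qp^{L-1}\ge\sqrt Q\ge1/\epsilon$ for large $k$, and Lemma 4.1 applies. Use the policies that (c) provides for the covering stars. This gives $E\,\mathrm{OPT}_k\ge(1-3\epsilon)(1+\rho-\epsilon)\ge1+\rho-7\epsilon$. ■

### 4.2 The Barrier at $2\sqrt2-2$

THEOREM 4.3. *For every $\epsilon>0$ there is a constant $C$ with the following property. If $k$ is sufficiently large, $\ell,M\ge k$, and*
$$\ell\,\log\frac{2M}k\le\frac{k\log k}{(\log\log k)^C},$$
*then no $(\ell,M)$-algorithm achieves ratio $2\sqrt2-2+\epsilon$. This holds even for instances with $n=O_\epsilon(\ell)$ and $d=O_\epsilon(\log k)$.*

PROOF. Apply Lemma 4.2 with $\rho=\sqrt2-1$, a small constant $\eta$ in place of $\epsilon$, and $n=\lceil\ell/\eta\rceil$. If $C=C_1+1$, then (8) holds for large $k$.

Run the algorithm on the random list, and tell it the type of each customer it inspects. Fix its random choices. The event that it sees a given transcript is then exactly the event that the inspected positions hold given types, and the transcript determines the output. By (ii), each uninspected customer has conditional expected benefit at most $1+\rho^2+2\eta$.

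The inspected customers form at most an $\eta$ fraction of the list. So an algorithm that achieves ratio $\beta$ satisfies
$$\beta\,(1+\rho-7\eta)\le E\,\mathrm{val}\le1+\rho^2+4\eta.$$
By (3), $(1+\rho^2)/(1+\rho)=R_\infty$. Taking $\eta$ small enough gives $\beta<R_\infty+\epsilon$. ■

Together with Theorem 2.3, this gives a nearly sharp threshold for algorithms that output $k$ policies. As $k\to\infty$, the best achievable ratio tends to

- $2\sqrt2-2$, if $\ell/k\to\infty$ and $\ell\le k\log k/(\log\log k)^{\omega(1)}$;
- $1$, if $\ell/(k\log k)\to\infty$.

### 4.3 Copying Is Optimal

We can now explain the form of (1). The worst population has two parts. One consists of almost $k$ small groups of identical customers, each of which the sample misses with probability about $e^{-t}$. The other is a random population as above, which needs only $o(k)$ policies.

THEOREM 4.4. *Fix $\lambda,\epsilon>0$, and let $\ell=\lceil\lambda k\rceil$ and $M=\lfloor k\,2^{\sqrt{\log k}}\rfloor$. For sufficiently large $k$, no $(\ell,M)$-algorithm achieves ratio $R(\lambda)+\epsilon$, even in dimension $O_{\lambda,\epsilon}(\log k)$.*

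PROOF. By continuity, we can choose $t\in(0,\lambda)$ and $\rho\in(0,1)$ at which the fraction in (1) is less than $R(\lambda)+\epsilon/2$. Let $\eta>0$ be a small constant, and put
$$n=\lceil\ell/\eta\rceil,\qquad k_1=\lceil k/\log\log k\rceil,\qquad k_0=k-k_1.$$
We have $(n/k_1)\log(2M/k_1)=O(\sqrt{\log k}\,\log\log k)$. So Lemma 4.2 applies with $k_1$ and $\eta$ in place of $k$ and $\epsilon$. Choose $d=O(\log k)$ large enough for that lemma, and also large enough that $\sqrt{2\ln M/d}\le\eta$.

Draw three independent objects:

- the list $u_1,\dots,u_n$ of Lemma 4.2;
- independent uniform vertices $g_1,\dots,g_{k_0}$ of the cube;
- an independent *label* for each position, equal to $0$ with probability $1-t/\lambda$, and to each $j\in\{1,\dots,k_0\}$ with probability $t/(\lambda k_0)$.

Customer $i$ is $u_i$ if its label is $0$, and is $g_j$ if its label is $j\ge1$.

Consider the policies $g_1,\dots,g_{k_0}$, together with the best $k_1$ policies for $u_1,\dots,u_n$. The labels are independent of that list, so (i) gives
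$$E\,\mathrm{OPT}_k\ge\frac{2t+(\lambda-t)(1+\rho)}\lambda-7\eta.\tag{10}$$

Now consider an algorithm, and fix its random choices. We may assume that it inspects exactly $\ell$ distinct positions. When it inspects position $i$, reveal the label, the type $u_i$, and the vertex $g_j$ if the label is $j\ge1$. However the positions are chosen, the successive labels are independent and have the original distribution. So the fraction $F$ of the labels $1,\dots,k_0$ that are never seen satisfies
$$EF=\Big(1-\frac t{\lambda k_0}\Big)^\ell=e^{-t}+o(1).$$

Condition on the transcript, which fixes the output. The label of an uninspected customer still has its original distribution, and it is independent of the list and of the $g_j$. There are three cases.

- The label is $0$. By (ii), the expected benefit is at most $1+\rho^2+2\eta$.
- The label is some $j\ge1$ that has been seen. The benefit is at most $2$.
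- The label is some $j\ge1$ that has not been seen. Then $g_j$ is still uniform, so its inner product with each output policy is an average of $d$ independent fair signs. The expected maximum of at most $M$ such averages is at most $\sqrt{2\ln M/d}$. So the expected benefit is at most $1+\eta$.

The conditional expected benefit of an uninspected customer is thus at most
$$(t/\lambda)(2-F)+(1-t/\lambda)(1+\rho^2)+2\eta.$$
The inspected customers add at most $2\eta$ to the value. Therefore
$$E\,\mathrm{val}\le\frac{t(2-e^{-t})+(\lambda-t)(1+\rho^2)}\lambda+4\eta+o(1).\tag{11}$$
For small $\eta$ and large $k$, the right side of (11) divided by that of (10) is less than $R(\lambda)+\epsilon$. ■

Theorems 2.2 and 4.4 show that $R(\lambda)$ is the limiting worst-case ratio of COPY, and also of the best possible $(\ell,\ell)$-algorithm.

## 5. DISCUSSION AND OPEN PROBLEMS

The constant $2\sqrt2-2$ arose in [Kleinberg et al. 2004] as the price of placing policies at customers. Our results show that, in the worst case, an algorithm with a small sample pays this price wherever it places its policies.

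They also call for a correction. Theorem 3.2(3) of that paper states the ratio $0.828-0.328e^{-\ell/2k}$ for COPY. At $\ell=k$ and $\ell=2k$, Theorem 2.2 improves the stated values $0.63$ and $0.7$ to about $0.748$ and $0.785$, in expectation and for large $k$. For large constant $\ell/k$, however, the stated ratio cannot hold: by (4) and Theorem 4.4, the distance from $R_\infty$ is of order $k/\ell$.

For example, at $\ell=10k$ the stated ratio exceeds $0.825$, while substituting $(t,\rho)=(0.45,0.41)$ in (1) gives $R(10)<0.820$. The argument there takes equal segments to be the worst case, but many small segments together with one large segment can be worse. The limiting constant is unaffected.

Several questions remain. First, we have not located the end of the barrier exactly, since a factor $(\log\log k)^{O_\epsilon(1)}$ separates Theorem 4.3 from Theorem 2.3. Does the barrier persist for all $\ell=o(k\log k)$? If so, what is the best ratio at $\ell=ck\log k$, as a function of $c$?

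Second, suppose that the algorithm may output only $k$ policies. For fixed $\lambda\le1$ the limiting ratio is still $R(\lambda)$, and as $\lambda\to\infty$ it tends to $R_\infty$. We do not know its exact value for fixed $\lambda>1$.

Finally, our lower bounds say nothing about algorithms that read the entire input. It would be interesting to know whether the same constant limits one-pass algorithms with enough memory to store only $O(k)$ customers.

## REFERENCES

ALON, N. AND SUDAKOV, B. 1999. On two segmentation problems. *J. Algorithms 33*, 1, 173–184.

APPERT, G. AND CATONI, O. 2021. New bounds for $k$-means and information $k$-means. arXiv:2101.05728.

BARTLETT, P., LINDER, T., AND LUGOSI, G. 1998. The minimax distortion redundancy in empirical quantizer design. *IEEE Trans. Inf. Theory 44*.

BEN-DAVID, S. 2007. A framework for statistical clustering with constant time approximation algorithms for $k$-median and $k$-means clustering. *Machine Learning 66*.

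COHEN-ADDAD, V., KARTHIK C. S., AND LEE, E. 2022. Johnson Coverage Hypothesis: Inapproximability of $k$-means and $k$-median in $\ell_p$ metrics. In *ACM–SIAM Symposium on Discrete Algorithms*. arXiv:2111.10912.

COHEN-ADDAD, V., LATTANZI, S., AND SCHWIEGELSHOHN, C. 2025. Almost optimal PAC learning for $k$-means. In *ACM Symposium on Theory of Computing*.

DUMER, I., MICCIANCIO, D., AND SUDAN, M. 2003. Hardness of approximating the minimum distance of a linear code. *IEEE Trans. Inf. Theory 49*.

EISENSTAT, D. AND ANGLUIN, D. 2007. The VC dimension of $k$-fold union. *Inf. Process. Lett. 101*.

FEIGE, U. 2014. NP-hardness of hypercube 2-segmentation. arXiv:1411.0821.

HUANG, L., JIANG, S. H.-C., AND LOU, J. 2023. The power of uniform sampling for $k$-median. arXiv:2302.11339.

JUSTESEN, J. AND HØHOLDT, T. 2001. Bounds on list decoding of MDS codes. *IEEE Trans. Inf. Theory 47*.

KLEINBERG, J., PAPADIMITRIOU, C., AND RAGHAVAN, P. 2004. Segmentation problems. *J. ACM 51*, 2, 263–280.

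MISHRA, N., OBLINGER, D., AND PITT, L. 2001. Sublinear time approximate clustering. In *ACM–SIAM Symposium on Discrete Algorithms*.

OPTIMAL RATES. 2026. Optimal rates for learning $k$-means. Preprint, arXiv:2612.45100 (cited by title).

PACH, J. AND TARDOS, G. 2013. Tight lower bounds for the size of epsilon-nets. *J. Amer. Math. Soc. 26*.
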